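# Preserving Topology of Network Systems Against Every Estimator: Exact Condition and Design for Node-Wise Independent Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decaying, time-dependent noises can bias the least-squares estimate of a consensus topology while the state deviation vanishes. This paper asks what can be hidden from *every* estimator, when the adversary knows the noise law and the initial state and observes the whole infinite trajectory. We consider all exogenous noises that are independent across nodes, atomless, oblivious to the topology, and give zero asymptotic mean-square state deviation. We prove that some such noise prevents two topologies from being distinguished without error if and only if an explicit mismatch graph has no cycle through two or more nodes and one linear equation per node holds. In that case, randomly filtered noises make the two trajectory laws arbitrarily close in total variation. The state deviation decays exponentially, although its transient may be large. In particular, the weights of any one prescribed node can be hidden up to one linear equation. Conversely, for almost all weights on a strongly connected graph, any given alternative that differs in two rows is distinguishable without error, and under Gaussian noises so is any given alternative. Two distinct symmetric topologies are always distinguishable without error.

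## I. Introduction

The states of a network system (NS) carry information about the weights with which its nodes combine their neighbors' data. An observer who recovers these weights can locate the influential nodes and links. A natural defense is for each node to perturb its own update, in a way that leaves the final consensus unchanged.

Li, Wang, He, Chen and Guan [1] developed this defense. Their main result [1, Theorems 4 and 5] concerns the noise $\xi_t=\theta_t-\theta_{t-1}$, where the $\theta_t$ are independent with polynomially decaying variances. This telescoping form had been used for state privacy by Mo and Murray [2]. In [1], the mean-square state deviation tends to zero, while a moment ratio describing the ordinary least squares (OLS) error is centered at a nonzero constant.

That guarantee covers one estimator. The running sums $y_t=\sum_{k\le t}x_k$ satisfy $y_{t+1}=Wy_t+x_0+\theta_t$, so an adversary who knows the design can remove the time dependence that biases OLS.

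Other defenses use different mechanisms. Differentially private methods perturb released measurements or spectra [3], [4], and model randomization transforms measurements so that they follow a random pseudo-parameter [5]. The recent works [6], [7] modify the topology by state feedback. In [7], the observer is assumed not to know the feedback design, and long-horizon identification is noted as a remaining risk of noise-adding methods. On the inference side, Hayden, Yuan and Gonçalves [8] proved that minimum-phase networks driven by stationary intrinsic noises are identifiable from their spectra. None of these results determines what arbitrary nonstationary, non-Gaussian noises can hide in the model of [1].

This paper answers that question for the admissible noises of Assumption 2. The contributions are as follows.

- (*Exact condition*) We give a necessary and sufficient algebraic condition under which two topologies can be confused. The supremum of the overlap of their trajectory laws is one if it holds and zero otherwise.
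- (*Design against every estimator*) We keep the one-lag form of [1] but generate $\theta_t$ through a private random filter. This strengthens the OLS guarantee to an error bound for all estimators and all horizons. Given a bound on the second eigenvalue modulus, the state deviation decays exponentially. Without such a bound, one fixed noise law still gives zero asymptotic deviation and positive overlap for every pair meeting the condition.
- (*Matching limits*) We prove that a cycle in the mismatch graph forces mutually singular trajectory laws, with no stationarity or density assumption. We also characterize the pairs that Gaussian noises can confuse.

Several ingredients are classical. The design combines the cepstral representation of a filter [9] with the Cameron–Martin theorem [10]. The converse uses a version of the rectangle property of communication protocols [11] and Steinhaus's difference-set argument. It is inspired by Sudakov's theorem on admissible translations in infinite dimensions [12] and by the Darmois–Skitovich theorem [13].

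Section II formulates the problem, and Section III states the exact condition. Sections IV and V give the design and the limits. Section VI works through an example, and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Graph Basics and Notations

The nodes are $1,\dots,n$, with $n\ge2$. We write $\mathbf 1$ for the all-one vector, $e_i$ for the $i$-th unit vector, and $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/n$. The spectral radius and spectral norm of a matrix are $\rho(\cdot)$ and $\|\cdot\|$.

For measures, $\|\cdot\|_1$ is the total variation norm, so that singular probability measures are at distance 2. The symbol $\ll$ denotes absolute continuity, and two measures are *equivalent* if they have the same null sets. A sequence $(f_t)_{t\ge0}$ is identified with the power series $f(z)=\sum_tf_tz^t$.

### B. System Model

Starting from a deterministic $x_0$, the NS evolves by
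$$x_{t+1}=Wx_t+\xi_t. \tag{1}$$
The noise-free state is $x_t^*=W^tx_0$. If $W$ is row-stochastic with eigenvalues $1,\lambda_2,\dots,\lambda_n$, then $\Pi W$ has eigenvalues $0,\lambda_2,\dots,\lambda_n$, and $\Pi W^t=(\Pi W)^t$ for $t\ge1$.

**Assumption 1.** For a fixed $\lambda\in(0,1)$, the topology lies in the compact set
$$\mathcal W=\{W\ge0:\ W\mathbf 1=\mathbf 1,\ \rho(\Pi W)\le\lambda\}.$$

**Assumption 2.** The noise is *admissible*, meaning that:

1. The sequences $\xi^i=(\xi^i_t)_{t\ge0}$, $i=1,\dots,n$, are mutually independent, and their laws do not depend on $W$.
2. Each $\xi^i$ is atomless, that is, it equals any given sequence with probability zero.
3. $\mathbb E\|x_t-x_t^*\|^2\to0$ for every $W\in\mathcal W$.

The time dependence and the distribution forms are otherwise arbitrary. Item 2 holds as soon as each node has one noise sample with a continuous distribution.

### C. Topology Inference and Preservation

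The adversary knows $x_0$ and the noise law, and observes the entire trajectory, whose law is $P_W$. We measure preservation by the overlap
$$\omega(W,W')=1-\tfrac12\|P_W-P_{W'}\|_1 .$$
It is zero exactly when the two laws are mutually singular, so that a test separates them without error. Le Cam's two-point argument [14] integrates the triangle inequality against $\min(P_W,P_{W'})$. For every estimator $\hat W$ and every finite or infinite horizon, it gives
$$\mathbb E_W\|\hat W-W\|+\mathbb E_{W'}\|\hat W-W'\|\ \ge\ \omega(W,W')\,\|W-W'\|. \tag{2}$$

### D. Problem of Interest

For each pair in $\mathcal W$, we seek the value
$$\omega^*(W,W')=\sup_{\text{admissible noises}}\omega(W,W'),$$
together with noises that approach it.

## III. Exact Condition for Topology Preservation

### A. The Mismatch Graph

Let $X(z)=\sum_tx_tz^t$ and $U(z)=x_0+z\xi(z)$. Then (1) reads $(I-zW)X=U$. Given another matrix $W'$, put
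$$\Delta=W-W',\qquad C(z)=\Delta(I-zW)^{-1},\qquad a_i(z)=1+zC_{ii}(z).$$
The input that would generate the same trajectory under $W'$ is
$$(I-zW')X=(I+zC)U. \tag{3}$$

The *mismatch graph* $\mathcal H(W,W')$ has an edge $(i,j)$ whenever $C_{ij}\not\equiv0$. By the Cayley–Hamilton theorem, this means that $(\Delta W^t)_{ij}\ne0$ for some $0\le t<n$. Self-loops are allowed. Throughout, a *cycle* means a directed cycle through at least two nodes.

For $W,W'\in\mathcal W$ we have $\Delta\Pi=\Delta$, and hence $C(z)=\Delta(I-z\Pi W)^{-1}$. Thus $C$ extends analytically to $|z|<1/\lambda$, and
$$C(1)x_0=\Delta v,\qquad v=(I-\Pi W)^{-1}x_0 .$$

### B. Main Result

**Theorem 1.** *Let $W,W'\in\mathcal W$, and consider the conditions*

- **(C1)** *$\mathcal H(W,W')$ has no cycle;*
- **(C2)** *$W'v=Wv$.*

*If both hold, then $\omega^*(W,W')=1$. If either fails, then $\omega(W,W')=0$ for every admissible noise.*

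*Proof.* Under (C1), the nodes can be relabeled so that $C$ is lower triangular. Theorem 2(c) below and Pinsker's inequality give the first statement. The second follows from Lemma 1 and Theorem 3. ∎

Condition (C2) is imposed by zero state deviation, and (C1) by independence between the nodes. Informally, (3) asks the noise of node $i$ to absorb a filtered copy of the noise of node $j$ along each edge $(i,j)$. This can be arranged along an ordering of the nodes, but not around a cycle.

## IV. Topology Preservation by Randomly Filtered Noises

### A. Noise Design

Fix rates $\lambda<r_0<r_1<\dots<r_n<\bar r<1$ and gains $\gamma,\sigma_1,\dots,\sigma_n>0$. Let all $g_t^i,h_t^i$ be independent standard Gaussian variables. Node $i$ forms
$$G_i(z)=\gamma\sum_{t\ge1}g_t^ir_0^tz^t,\qquad H_i(z)=\sigma_i\sum_{t\ge0}h_t^ir_i^tz^t,$$
and uses the noise
$$\Theta_i(z)=\sum_{t\ge0}\theta_t^iz^t=e^{G_i(z)}H_i(z),\qquad \xi_t^i=\theta_t^i-\theta_{t-1}^i,\quad\theta^i_{-1}=0. \tag{4}$$

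The design is causal and needs no extra communication. The coefficients $\psi_t$ of $e^{G_i}$ satisfy $\psi_0=1$, and
$$\psi_t=\frac\gamma t\sum_{k=1}^tk\,r_0^kg_k^i\psi_{t-k},\qquad \theta_t^i=\sigma_i\sum_{k=0}^t\psi_{t-k}r_i^kh_k^i .$$

The random filter $e^{G_i}$ absorbs the diagonal factor $a_i$ in (3). The ordered rates allow $H_i$ to absorb the contributions of the nodes $j<i$.

### B. State Deviation and Preservation Analysis

**Theorem 2.** *Let Assumption 1 hold, and let the noise be given by (4).*

*(a) The noise is admissible. There is a constant $K$, depending on the design parameters, such that $\mathbb E\|x_t-x_t^*\|^2\le K\bar r^{\,2t}$ for all $t$ and all $W\in\mathcal W$.*

*(b) If $W,W'\in\mathcal W$ satisfy (C2) and $C$ is lower triangular, then $P_W$ and $P_{W'}$ are equivalent.*

*(c) For every $\varepsilon>0$, there are gains, depending only on $\varepsilon,n,\lambda,\|x_0\|$ and the rates, such that all pairs in (b) satisfy*
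$$\mathrm{KL}(P_W\,\|\,P_{W'})\le\varepsilon\|W-W'\|^2 .$$

*Proof.* See Appendix A. ∎

The divergence in (c) is that of the whole infinite trajectory. The rate $\bar r$ can be taken arbitrarily close to $\lambda$. A small $\varepsilon$ is obtained through large gains, which enlarge the transient.

**Corollary 1.** *Fix $W\in\mathcal W$, and let $\mathcal F$ be one of the following families:*

1. *all $W'\in\mathcal W$ that agree with $W$ outside row $n$ and satisfy (C2);*
2. *if $W$ is lower triangular, all lower triangular $W'\in\mathcal W$ that satisfy (C2).*

*Under (4), any sequence of estimators is consistent at no more than one member of $\mathcal F$. For every $\varepsilon>0$, suitable gains ensure*
$$\inf_{\hat W}\ \sup_{W'\in\mathcal F}\mathbb E_{W'}\|\hat W-W'\|\ \ge\ \frac{1-\varepsilon}{2}\operatorname{diam}\mathcal F .$$

*Proof.* In both cases $C$ is lower triangular, so all laws in the family are equivalent. Limits in probability agree under equivalent laws, which gives the first claim.

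By Theorem 2(c) and Pinsker's inequality, we can arrange $\omega(W,W')\ge1-\varepsilon/2$ throughout $\mathcal F$. Any two members then have overlap at least $1-\varepsilon$, and (2) applies. ∎

Any prescribed node can be labeled $n$. If $\rho(\Pi W)<\lambda$ and its row has $d\ge3$ positive entries, the first family contains a $(d-2)$-dimensional ball around $W$. The second family covers acyclic leader–follower networks, in which all rows are protected at once up to (C2).

If positive overlap is enough, the nodes need not know $\lambda$, $x_0$ or an ordering.

**Corollary 2.** *There is a single-node noise law, depending only on $n$, with the following properties when all nodes use independent copies of it. The mean-square state deviation tends to zero for every nonnegative row-stochastic $W$ with $\rho(\Pi W)<1$. For every $x_0$, every pair of such matrices satisfying (C1) and (C2) has $\omega(W,W')>0$.*

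*Proof.* See Appendix B. ∎

## V. Limits of Topology Preservation

### A. Leakage Caused by Zero State Deviation

**Lemma 1.** *Under an admissible noise, $\|\xi_t\|\le t$ for all large $t$, almost surely. Moreover, $\omega(W,W')=0$ for every pair in $\mathcal W$ that violates (C2).*

*Proof.* Put $\theta_t=\sum_{k\le t}\xi_k$. For the topology $\mathbf 1e_i^{\mathsf T}\in\mathcal W$, the deviation of node $i$ at time $t+1$ is $\theta_t^i$. Hence $\theta_t\to0$ and $\xi_t\to0$ in mean square. Chebyshev's inequality and the Borel–Cantelli lemma give the first claim.

Consider the statistic $S_T=\sum_{t<T}(x_{t+1}-W'x_t)$. Under $W'$, it equals $\theta_{T-1}$ and tends to zero.

By continuity at $z=1$, we have $C(1)(I-W)=\Delta$ and $C(1)\mathbf 1=0$. Therefore, under $W$,
$$S_T=\theta_{T-1}+\Delta\sum_{t<T}x_t=\theta_{T-1}+C(1)(x_0-x_T+\theta_{T-1}).$$
Since $\Pi x_T\to0$ in mean square, $S_T\to C(1)x_0=\Delta v$. If $\Delta v\ne0$, the two constant limits differ, and the laws are singular. ∎

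### B. Leakage Caused by Independence Between Nodes

In this subsection, $W$ and $W'$ are arbitrary real matrices. Let $P$ and $P'$ be the laws of (1) under $W$ and $W'$, with the same $x_0$. In each system the noise sequences of the nodes are mutually independent, but the two systems may use different noise laws.

Let $P^{(i)}$ be the law of the hybrid system in which node $i$ takes its row and noise law from the second system, while all other nodes take theirs from the first.

**Lemma 2.** *If $P$ and $P'$ are not singular, there is an event $\Omega_0$ with $P(\Omega_0)>0$ such that $P(\cdot\mid\Omega_0)\ll P^{(i)}$ for every $i$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *In this setting, suppose that each noise sequence of the first system is atomless and satisfies $\limsup_t|\xi_t^i|^{1/t}<\infty$ almost surely. If $\mathcal H(W,W')$ has a cycle, then $P$ and $P'$ are mutually singular.*

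*Proof.* See Appendix D. ∎

Thus the cycle obstruction persists even if the noise laws are tailored to the topology, or the noises grow exponentially. Atomlessness cannot simply be dropped: zero noise and $x_0=0$ give the same trajectory for every $W$.

### C. Gaussian Noises and Typical Networks

**Theorem 4.** *Let $W,W'\in\mathcal W$. Some admissible Gaussian noise process gives $\omega(W,W')>0$ if and only if (C1) and (C2) hold and $\mathcal H(W,W')$ has no self-loop.*

*Proof.* See Appendix E. ∎

**Corollary 3.** *Let Assumptions 1 and 2 hold.*

1. *Any two distinct symmetric topologies have zero overlap.*
2. *Suppose that $(W,e_j)$ is controllable for every $j$, as is the case for Lebesgue-almost all edge weights on a strongly connected graph. Then $\omega(W,W')=0$ whenever $W'$ differs from $W$ in at least two rows. If the noise is Gaussian, then $\omega(W,W')=0$ for every $W'\ne W$.*
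3. *For any countable candidate set in $\mathcal W$, there are estimators $\hat W_T$, based on $x_0,\dots,x_T$, with the following property. For each true candidate $W$, almost surely $\omega(W,\hat W_T)>0$ for all large $T$.*

*Proof.* See Appendix F. ∎

For instance, symmetric topologies with rational weights are eventually recovered exactly. With rational weights and the controllability condition, the estimate eventually has at most one wrong row. Part 2 also applies to the design of [1] with Gaussian samples, which is the version simulated there.

## VI. An Example

Let $x_0=(1,1,-2)^{\mathsf T}$ and
$$W_\alpha=\begin{bmatrix}1/2&1/2&0\\0&1/2&1/2\\1/2-\alpha&2\alpha&1/2-\alpha\end{bmatrix},\qquad0\le\alpha\le\tfrac12 .$$
The only in-neighbor of node 3 is node 1 when $\alpha=0$, and node 2 when $\alpha=1/2$.

The nontrivial eigenvalues solve $y^2-(\frac12-\alpha)y+\frac14-\alpha=0$ and have modulus at most $1/2$, so we take $\lambda=1/2$. For every $\alpha$, we have $v=(2,0,-2)^{\mathsf T}$ and $W_\alpha v=(1,-1,0)^{\mathsf T}$.

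- Without noise, the third entry of $x_1$ is $3\alpha-\frac12$, which reveals $\alpha$ in one step.
- Under any admissible Gaussian noise, distinct values of $\alpha$ give singular laws, because $\Delta_{33}\ne0$ creates a self-loop.
- Under (4), all values of $\alpha$ give equivalent laws. With suitable gains, every test of $\alpha=0$ against $\alpha=1/2$ is arbitrarily close to a coin toss.
- Suppose that $W'$ is obtained from $W_\alpha$, $0<\alpha<1/2$, by adding a small positive multiple of $(1,-2,1)$ to row 1. The pair $(W_0,W')$ still satisfies (C2), but $\Delta_{13}\Delta_{31}\ne0$. No admissible noise confuses it.

## VII. Conclusions

We determined exactly which pairs of consensus topologies can be confused by admissible node-wise independent noises. Randomly filtered noises approach the optimal overlap and give error bounds for every estimator, with exponentially vanishing state deviation.

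The transient cost of a given overlap was not optimized, and the memory used by (4) grows with time. The converse is a statement about pairs, and we derived an estimator from it only for countable candidate sets. Noises that depend on the states or are correlated between nodes are not covered.

## Appendix

### A. Proof of Theorem 2

Write $\|f\|_{[r]}^2=\sum_t|f_t|^2r^{-2t}$. By Parseval's identity, this is the mean of $|f|^2$ on the circle $|z|=1/r$ when $f$ is analytic beyond that circle.

Almost surely, $G_i$ is analytic for $|z|<1/r_0$, and $H_i$ for $|z|<1/r_i$. On these respective discs,
$$\mathbb E|e^{\pm G_i(z)}|^2\le\exp\frac{2\gamma^2}{1-r_0^2|z|^2},\qquad \mathbb E|H_i(z)|^2=\frac{\sigma_i^2}{1-r_i^2|z|^2}. \tag{5}$$
By compactness, $(I-z\Pi W)^{-1}$ is bounded uniformly over $W\in\mathcal W$ and $|z|\le R$, for each $R<1/\lambda$.

*Part 1: State deviation.* Since $\xi(z)=(1-z)\Theta(z)$ and $(W-I)\mathbf 1=0$,
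$$\sum_t(x_t-x_t^*)z^t=z\big[I+z(W-I)(I-z\Pi W)^{-1}\big]\Theta(z). \tag{6}$$
Parseval's identity on $|z|=1/\bar r$, together with (5), bounds $\sum_t\bar r^{-2t}\mathbb E\|x_t-x_t^*\|^2$ uniformly over $\mathcal W$. The noises are independent across nodes, and they are atomless because $\xi_0^i=\sigma_ih_0^i$. This proves (a).

*Part 2: Equivalence.* By (3), the trajectory generated by $(W,\Theta)$ is also generated by $(W',\Theta')$, where
$$\Theta_i'=a_i\Theta_i+b_i,\qquad b_i=z\sum_{j<i}C_{ij}\Theta_j+\frac{(C(z)x_0)_i}{1-z}.$$
By (C2), the last term is analytic for $|z|<1/\lambda$.

The triangular matrix $I+zC$ has inverse $I-z\Delta(I-z\Pi W')^{-1}$, which is analytic on the same disc. Hence $a_i$ has no zeros there. As $a_i(0)=1$, it has an analytic logarithm with real coefficients and zero constant term. Define
$$G_i'=G_i+\log a_i,\qquad H_i'=H_i+D_i,\qquad D_i=e^{-G_i}b_i/a_i .$$
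Then $\Theta_i'=e^{G_i'}H_i'$.

The series $D_i$ depends only on $G=(G_1,\dots,G_n)$ and $H_1,\dots,H_{i-1}$. It is analytic for $|z|<1/r_{i-1}$, so $\|D_i\|_{[r_i]}<\infty$ almost surely.

We use the Cameron–Martin theorem in the following form [10, Ch. 2]. Shifting an i.i.d. standard Gaussian sequence by $d\in\ell^2$ gives an equivalent law, with divergence $\|d\|_2^2/2$.

The map from $Y=(G,H_1,\dots,H_n)$ to $Y'=(G',H_1',\dots,H_n')$ is triangular and can be inverted block by block. Given the preceding primed blocks, $H_i'$ therefore has the law of $H_i$ shifted by $D_i$. By induction over the blocks, $Y'$ and $Y$ have equivalent laws.

The measures $P_W$ and $P_{W'}$ are the images of these two laws under the same map, namely (4) followed by (1) with matrix $W'$. This proves (b).

*Part 3: Divergence.* The chain rule and the data processing inequality give
$$\mathrm{KL}(P_W\|P_{W'})\le\sum_i\left(\frac{\|\log a_i\|_{[r_0]}^2}{2\gamma^2}+\frac{\mathbb E\|D_i\|_{[r_i]}^2}{2\sigma_i^2}\right).$$

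Fix $R\in(1/r_0,1/\lambda)$. On $|z|\le R$ we have $\|C\|\le K_1\|\Delta\|$ and $|1/a_i|\le K_1$, uniformly over the pairs considered. Cauchy's estimate for $da_i/dz$ and integration of $a_i^{-1}da_i/dz$ then give $|\log a_i|\le K_2\|\Delta\|$ on $|z|\le1/r_0$.

On $|z|=1/r_i$, the factor $1/(1-z)$ is bounded. Also, $G_i$ is independent of $b_i$. Using (5), we obtain
$$\mathrm{KL}(P_W\|P_{W'})\le\|\Delta\|^2\left(\frac{nK_2^2}{2\gamma^2}+K_\gamma\sum_i\frac{\|x_0\|^2+\sum_{j<i}\sigma_j^2}{\sigma_i^2}\right),$$
where $K_2$ does not depend on the gains and $K_\gamma$ does not depend on the $\sigma_i$.

Choose $\gamma$ so that the first term in parentheses is at most $\varepsilon/2$. With $\sigma_i=\kappa^i$ and $\kappa\ge1$, the second is at most $nK_\gamma(\|x_0\|^2+n)/\kappa^2$. Taking $\kappa$ large proves (c). ∎

### B. Proof of Corollary 2

For each $k\ge2$, fix a design (4) for $\lambda=1-1/k$ with unit gains, and let $\mathcal L_{k,i}$ be the law it assigns to $\theta^i$. By (5), under this law $\mathbb E(\theta_t^i)^2$ tends to zero and has a finite supremum $M_{k,i}$.

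Choose positive probabilities $p_{k,i}$ with $\sum p_{k,i}M_{k,i}<\infty$. Each node draws its sequence $\theta$ from the mixture $\sum p_{k,i}\mathcal L_{k,i}$ and adds $\theta_t-\theta_{t-1}$.

Dominated convergence gives $\theta_t\to0$ in mean square. If $\rho(\Pi W)<1$, then (6) expresses the deviation as the convolution of $\theta$ with an absolutely summable sequence. Hence the deviation also tends to zero in mean square.

Given a pair satisfying (C1) and (C2), take $k$ large enough for both matrices, and an ordering that makes $C$ lower triangular. With probability $\prod_ip_{k,i}>0$, the nodes select exactly the corresponding design. By Theorem 2(b), $P_W$ and $P_{W'}$ then have equivalent nonzero components, so their overlap is positive. ∎

### C. Proof of Lemma 2

Let $\mathcal F_T$ be generated by $x_0,\dots,x_T$. The past noises of node $i$ can be computed from the past states and row $i$ alone. By independence, the conditional law of $x_{t+1}$ given $\mathcal F_t$ under $P$ is therefore a product $\bigotimes_i\kappa_t^i$. The kernel $\kappa_t^i$ is determined by row $i$ and the law of $\xi^i$.

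Fix versions of these kernels, and of their counterparts $\tilde\kappa_t^i$ for $P'$. The law $P^{(i)}$ is generated by replacing only $\kappa_t^i$ with $\tilde\kappa_t^i$, at every $t$.

Let $\bar P$ be generated by the kernels $\bigotimes_i\frac12(\kappa_t^i+\tilde\kappa_t^i)$. Take jointly measurable densities of $\kappa_t^i$ and $\tilde\kappa_t^i$ with respect to their average, and let $Z_T^i$ and $\tilde Z_T^i$ be their products over $t<T$. On $\mathcal F_T$, the densities of $P$, $P'$ and $P^{(i)}$ with respect to $\bar P$ are
$$\prod_jZ_T^j,\qquad\prod_j\tilde Z_T^j,\qquad\tilde Z_T^i\prod_{j\ne i}Z_T^j .$$
Thus, on $\mathcal F_T$, the absolutely continuous part of $P^{(i)}$ with respect to $P$ has density $L_T^i=\tilde Z_T^i/Z_T^i$. That of $P'$ has density $\prod_iL_T^i$.

For any probability measure $Q$, such densities converge $P$-almost surely to the finite density of the absolutely continuous part of $Q$ on $\mathcal F_\infty$. This follows by applying martingale convergence to $dQ/d(P+Q)$.

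Consequently $P^{(i)}\ge L_\infty^iP$, and the absolutely continuous part of $P'$ has density $\prod_iL_\infty^i$. The event $\Omega_0=\{\prod_iL_\infty^i>0\}$ has the required properties. ∎

### D. Proof of Theorem 3

Suppose that $P$ and $P'$ are not singular. We show that the cycle forces the noise of one node to be nearly invariant under many translations, and also to satisfy a doubling bound. These two properties are incompatible.

*Part 1: Reduction to translations.*

Let $\mathcal B$ be the separable Banach algebra of real power series with $\|f\|_{\mathcal B}=\sum_t|f_t|r^t<\infty$. Regard $U=(I-zW)X$ as a function of the trajectory, and take $\Omega_0$ from Lemma 2.

Choose $r>0$ so small that all $C_{ij}$ and $1/a_i$ lie in $\mathcal B$, and that $\Omega_0\cap\{U\in\mathcal B^n\}$ has positive $P$-probability. The growth assumption makes this possible.

Let $\nu$ be the law of $U$ under $P$ conditioned on this event, and $\nu_1$ its first marginal. Let $\mu_i$ be the restriction to $\mathcal B$ of the unconditioned law of $U_i$. Each $\mu_i$ is atomless with mass at most one, and
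$$\nu\le\Lambda\,\mu_1\otimes\dots\otimes\mu_n$$
for some finite $\Lambda$. A subscript $-i$ will mean that coordinate $i$ is omitted. Put
$$\phi_{ij}=zC_{ij}/a_i\quad(i\ne j),\qquad s_i(u)=\sum_{j\ne i}\phi_{ij}u_j .$$

By (3), the $i$-th entry of $(I-zW')X$ is $a_i(U_i+s_i(U))$. Under $P^{(i)}$, this entry is independent of $U_{-i}$, and $U_{-i}$ has the same law as under $P$. By Lemma 2, the $\nu$-law of $(u_i+s_i(u),u_{-i})$ is therefore absolutely continuous with respect to $\mu_i'\otimes\mu_{-i}$, for some finite measure $\mu_i'$ on $\mathcal B$.

Let $m_i(u)$ be the conditional law of $u_i$ given $u_{-i}$ under $\nu$, and let $\tau_h$ denote translation of a measure by $h$. Identifying measures with their densities, we obtain a map
$$\Phi_i(u)=\big(m_i(u),\ \tau_{s_i(u)}m_i(u)\big)\in L^1(\mu_i)\times L^1(\mu_i').$$
It depends only on $u_{-i}$, and it is defined and measurable on a Borel set of full $\nu$-measure. Its target space, with the sum norm, is separable.

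For a probability measure $m$, write $|h|_m=\|\tau_hm-m\|_1$. This function of $h$ is even and subadditive. Wherever $\Phi_i$ is defined,
$$|s_i(\tilde u)-s_i(u)|_{m_i(u)}\le\|\Phi_i(\tilde u)-\Phi_i(u)\| . \tag{7}$$
Indeed, the left side equals $\|\tau_{s_i(\tilde u)}m_i(u)-\tau_{s_i(u)}m_i(u)\|_1$, and (7) follows by inserting $\tau_{s_i(\tilde u)}m_i(\tilde u)$.

Label the cycle so that
$$\chi=\phi_{12}\phi_{23}\cdots\phi_{\ell1}\not\equiv0 .$$
Since $\chi(0)=0$, the function $\chi$ is nonconstant. Fix an open interval $J\subset(0,r)$ on which $\chi$ is injective and $|\chi|\ge c>0$.

*Part 2: Nearly invariant translations.*

We show that there are a probability measure $m\ll\nu_1$ and nonzero $h_k\in\mathcal B$ such that
$$|Q(\chi)h_k|_m\to0\quad\text{for every polynomial }Q\text{ with integer coefficients}. \tag{8}$$

For $\nu$-almost every $u$, all $\Phi_i(u)$ are defined and two further properties hold.

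- We have $m_1(u)\ll\nu_1$. Indeed, $m_1(u)\ll\mu_1$, and $m_1(u)$ almost surely gives zero mass to the $\nu_1$-null set $\{d\nu_1/d\mu_1=0\}$.
- For all $i\ne j$ and $\eta>0$, the set
$$B_{ij}(\eta)=\{f:\ \Phi_i(u_{-j},f)\text{ is defined and }\|\Phi_i(u_{-j},f)-\Phi_i(u)\|<\eta\}$$
has positive $m_j(u)$-measure. Indeed, conditionally on $u_{-j}$, the random element $\Phi_i(u)$ of a separable space lies almost surely in the support of its law.

Fix such a $u$, and write $m_i=m_i(u)$ and $m=m_1$. By (7),
$$|\phi_{ij}(f-u_j)|_{m_i}<\eta\qquad\text{for } f\in B_{ij}(\eta). \tag{9}$$
Since $m_2\ll\mu_2$ is atomless, $B_{12}(1/k)$ contains some $f\ne u_2$. Then $h_k=\phi_{12}(f-u_2)$ is nonzero, and $|h_k|_m\to0$.

Next we prove that, for $i\ne j$ and any sequence $(f_k)$ in $\mathcal B$,
$$|f_k|_{m_j}\to0\quad\Longrightarrow\quad|\phi_{ij}f_k|_{m_i}\to0. \tag{10}$$

Take a bounded Borel set $S$ with $m_j(S)>3/4$. For each positive integer $L$, eventually $|Lf_k|_{m_j}<1/4$. Then $S+Lf_k$ meets $S$, so $\|f_k\|_{\mathcal B}\le\operatorname{diam}(S)/L$. Hence $\|f_k\|_{\mathcal B}\to0$.

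By regularity, choose a compact $F\subset B_{ij}(\eta)$ with $m_j(F)>0$, and an open $O\supset F$ with $m_j(O)<\frac32m_j(F)$. For large $k$, the set $F+f_k$ lies in $O$ and has measure greater than $\frac12m_j(F)$, so it meets $F$. Thus $f_k\in F-F$, and (9) gives $|\phi_{ij}f_k|_{m_i}<2\eta$. This proves (10).

Apply (10) along the edges $(\ell,1),(\ell-1,\ell),\dots,(1,2)$. It shows that $|f_k|_m\to0$ implies $|\chi f_k|_m\to0$. Iteration and subadditivity give (8).

*Part 3: A doubling bound.*

For a continuous seminorm $p$ on $\mathcal B$, define
$$\beta_i(p,y)=\mu_i\{f:p(f-y)\le1\}.$$
This is positive for $\mu_i$-almost every $y$. Fix $i\ne j$ and a positive integer $k$, and let $q(f)=k\,p(\phi_{ij}f)$. We claim that
$$\lim_{L\to\infty}\ \sup_p\ \nu\{\beta_i(p,u_i)>L\,\beta_j(q,u_j)\}=0. \tag{11}$$

First, for every $y\in\mathcal B$,
$$\int\frac{\beta_i(p,\,y+2k\phi_{ij}g)}{\beta_j(q,g)}\,d\mu_j(g)\le1. \tag{12}$$
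By Tonelli's theorem, the left side equals
$$\int d\mu_i(f)\int_{S_f}\frac{d\mu_j(g)}{\beta_j(q,g)},\qquad S_f=\{g:p(f-y-2k\phi_{ij}g)\le1\}.$$
The set $S_f$ has $q$-diameter at most one. Hence $\beta_j(q,g)\ge\mu_j(S_f)$ on $S_f$, and the inner integral is at most one. This gives (12).

Now fix $\eta>0$. By separability, there are finitely many disjoint nonempty Borel sets $E_1,\dots,E_N$ of values of $u_{-i}$, of total $\nu$-probability at least $1-\eta$, on each of which $\Phi_i$ has oscillation at most $\eta$. They do not depend on $p$.

Choose $u^d\in E_d$, and put $m^d=m_i(u^d)$ and $g_d(u)=2k\big(s_i(u)-s_i(u^d)\big)$. For $u_{-i}\in E_d$, (7) and subadditivity give
$$\|m_i(u)-\tau_{g_d(u)}m^d\|_1\le(2k+1)\eta .$$
The probability in (11) is therefore at most
$$(2k+2)\eta+\Lambda\sum_{d=1}^N\int\mu_{-i}\big\{u_{-i}:\ \beta_i(p,y+g_d(u))>L\beta_j(q,u_j)\big\}\,dm^d(y).$$
Integrate over $u_j$ first. By (12) and Markov's inequality, each integrand is at most $1/L$. The bound is thus at most $(2k+2)\eta+N\Lambda/L$, which proves (11).

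Let $\mathcal P$ be the class of seminorms $p(f)=\max_b\alpha_b|f(w_b)|$, with finitely many points $w_b\in J$ and weights $\alpha_b>0$. Choose $k$ with $k^\ell c\ge25$.

Apply (11) successively along $(1,2),\dots,(\ell,1)$, and use a union bound. Starting from $p\in\mathcal P$, the final seminorm is $k^\ell p(\chi\,\cdot)\ge25p$. Hence
$$\lim_{L\to\infty}\ \sup_{p\in\mathcal P}\ \nu_1\{y:\beta_1(p,y)>L\beta_1(25p,y)\}=0 .$$
Since $m\ll\nu_1$, the same holds with $m$ in place of $\nu_1$.

Define $R_p(y)=\beta_1(25p,y)/\beta_1(p,y)\in[0,1]$, with $0/0=0$. We conclude that there is $c_0>0$ such that
$$\int R_p\,dm\ge c_0\qquad\text{for all }p\in\mathcal P. \tag{13}$$

*Part 4: The contradiction.*

Fix an integer $N>2/c_0$ and distinct points $w_1,\dots,w_N\in J$. The values $\chi(w_b)$ are distinct. Approximate their Lagrange interpolation polynomials by rational polynomials and clear denominators. This gives integer polynomials $Q_1,\dots,Q_N$ and an integer $D\ge1$ with
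$$\big|Q_a(\chi(w_b))/D-\delta_{ab}\big|<\tfrac14\qquad(1\le a,b\le N). \tag{14}$$

By (8), there is $h\ne0$ such that every $f_a=Q_a(\chi)h$ satisfies $|f_a|_m\le1/N$. The zeros of $h$ in $J$ are isolated, so we may move the $w_b$ slightly to ensure $h(w_b)\ne0$ while keeping (14). Take the seminorm
$$p(f)=\max_b\frac{|f(w_b)|}{5D|h(w_b)|},$$
which belongs to $\mathcal P$. By (14), $p(f_a)<1/4$, and $p(f_a-f_b)>1/10$ for $a\ne b$.

For every $y$, the closed $p$-balls of radius $1/25$ around the points $y+f_a$ are disjoint. All of them lie in the unit $p$-ball around any one of these points. Therefore
$$\sum_{a=1}^NR_p(y+f_a)\le1 .$$
Integrating against $m$ and using (13), we get
$$1\ \ge\ \sum_{a=1}^N\Big(\int R_p\,dm-|f_a|_m\Big)\ \ge\ Nc_0-1\ >\ 1,$$
which is impossible. ∎

### E. Proof of Theorem 4

*Sufficiency.* After relabeling, $C$ is strictly lower triangular, so every $a_i\equiv1$. Parts 1 and 2 of Appendix A then apply with $\gamma=0$, in which case (4) is Gaussian.

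*Necessity.* Conditions (C1) and (C2) follow from Theorem 1. It remains to show that $a_i\equiv1$ for each $i$.

Use the space $\mathcal B$ of Appendix D with a small $r<1$. By Lemma 1, $U\in\mathcal B^n$ almost surely. By Lemma 2, $P$ and $P^{(i)}$ are not singular. Condition on $U_{-i}$, whose law is the same under both. It follows that, for some $b\in\mathcal B$, the Gaussian laws of $a_iU_i+b$ and $U_i$ under $P$ are not singular.

We use the Feldman–Hájek theorem in the following form [10, Chs. 2 and 6]. Let $A$ be an invertible bounded operator on a separable Banach space. Suppose that a Gaussian measure and its image under $f\mapsto Af+b$ are not singular. Then $A$ restricts to a bounded operator on the Cameron–Martin space $\mathcal K$, and $AA^*-I$ is Hilbert–Schmidt on $\mathcal K$.

Apply this to multiplication by $a_i$, and complexify $\mathcal K$. Atomlessness gives $\mathcal K\ne\{0\}$. For $|w|<r$, evaluation at $w$ is continuous on $\mathcal K$, so it is represented by a vector $k_w$, and
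$$A^*k_w=\overline{a_i(w)}\,k_w .$$
The vector $k_w$ vanishes only at isolated points $w$.

Suppose that $a_i$ is nonconstant. Since $a_i(0)=1$, the open mapping theorem gives $\delta>0$ and points $w_1,w_2,\dots$ such that $k_{w_l}\ne0$ and the values $a_i(w_l)$ are distinct with modulus at least $1+\delta$.

The eigenvectors $k_{w_l}$ are linearly independent. Their Gram–Schmidt orthonormalization $(y_l)$ satisfies $|\langle A^*y_l,y_l\rangle|=|a_i(w_l)|$. Hence
$$\langle(AA^*-I)y_l,y_l\rangle\ge(1+\delta)^2-1\qquad\text{for all }l,$$
which contradicts compactness of $AA^*-I$. Thus $a_i\equiv1$ and $C_{ii}\equiv0$. ∎

### F. Proof of Corollary 3

*Part 1.* A nonzero symmetric $\Delta$ with zero row sums has $\Delta_{ij}=\Delta_{ji}\ne0$ for some $i\ne j$. Since $C(0)=\Delta$, this gives a cycle, and Theorem 1 applies.

*Part 2.* Suppose that row $i$ of $\Delta$ is nonzero. The vectors $W^te_j$ span $\mathbb R^n$, so $C_{ij}\not\equiv0$ for every $j$. Two nonzero rows therefore give a cycle, and one gives a self-loop. Theorems 1 and 4 apply.

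Generic controllability of weighted consensus systems is known, see for example [15], and we include the short argument. The controllability determinant of $(W,e_j)$ is a polynomial in the edge weights, with the diagonal fixed by the row sums. It suffices to find one point where it is nonzero.

Give distinct weights in $(0,1)$ to the edges of a spanning tree rooted at $j$, and weight zero to all other edges. Then $W$ is triangular after relabeling, with distinct diagonal entries. The left eigenvector $y$ for $w_{kk}$ is supported on the tree path from $j$ to $k$. It satisfies $y_k=1$ and
$$y_a=\frac{y_b\,w_{ba}}{w_{kk}-w_{aa}}$$
whenever $a$ is the parent of $b$ on that path. Thus $y_j\ne0$ for every left eigenvector, and the Popov–Belevitch–Hautus test gives controllability.

*Part 3.* Give every candidate positive prior mass, and let $\hat W_T$ maximize the posterior given $\mathcal F_T$. Fix the true $W$, and let $\mathcal S$ be the set of candidates with zero overlap with $W$.

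A countable mixture of laws singular to $P_W$ is singular to $P_W$. By martingale convergence, $P_W$-almost surely the posterior mass of $\mathcal S$ tends to zero, while that of $W$ has a positive limit. Hence $\hat W_T\notin\mathcal S$ for all large $T$. ∎
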